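# Prescribing Decurve Flows: What Curvature Retains of a Propagation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Continuous Unified Ricci Curvature* (**CURC**) of Lin et al. depends continuously on the attention matrix, and its distribution drifts downwards during training, a phenomenon called *decurve flow*. We ask how much of this curvature is determined by the action of a large attention layer on features. The answer has two parts.

**Firstly**, the CURC distribution is **completely flexible**. An attention matrix on $n$ vertices with bounded logits can be given any limiting CURC distribution by a perturbation of operator norm $\varepsilon_n\gg\sqrt{\log n/n}$. This threshold is sharp.

**Secondly**, the minimum CURC obeys **exactly one constraint**. For attention generated by a continuous logit function, we determine all joint limits of the minimum and the distribution under vanishing perturbations. The attainable set depends on the layer through a single number, the gap of the best Markovian coupling. The proof establishes that the optimal Ollivier curvature, taken over all metrics, is continuous along chains converging to a continuous kernel.

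## 1 Introduction

Discrete curvature is a standard diagnostic for bottlenecks in graph learning [1, 2]. Lin et al. [3], building on [4], extended it to the directed, weighted propagation graphs of graph transformers. They proved that CURC is continuous in the weights and observed that its distribution shifts towards lower values during training. Tori et al. [5] report a similar shift for Balanced Forman curvature. Both works read the shift as a change in how the layer transports information.

This reading suggests that layers which act almost identically on all inputs should have similar curvature. Continuity at fixed $n$ does not guarantee this, because its modulus may deteriorate as $n$ grows. We therefore ask:

> *Which curvature statistics can a layer have, if its action on features is fixed up to a vanishing error?*

The question arises from the design of CURC, which uses each weight twice: as a transition probability and as the reciprocal of a length. A few arcs can carry negligible probability and still determine every shortest path.

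Firstly, we show that every CURC distribution is attainable near every attention matrix with bounded logits. We also find the exact order of the perturbation that this requires (Theorems 3.1 and 3.2). In particular, a decurve flow can be created, removed or reversed while the layer output changes by $o(1)$.

Secondly, we add the minimum CURC, which is also tracked in [3]. Here an obstruction appears, and we prove that it is the only one (Theorem 4.2). It is a continuum version of the *optimal curvature* of Salez [6], defined through the Wasserstein operator of Völlering [7]. The main step is to show that this quantity survives perturbation (Theorem 4.3). Such stability can fail for spectral radii of general compact cone maps [8].

## 2 Perturbations of Generalized Propagation

This section recalls CURC and specifies when two layers count as close.

**Preliminary.** An *attention matrix* on $\mathcal V=\{1,\dots,n\}$ is a row-stochastic matrix $\omega$ with zero diagonal and positive entries elsewhere. We exclude self-loops because the kernel of [3] has total mass one only in their absence. A *distance function* vanishes exactly on the diagonal, is positive elsewhere and satisfies the triangle inequality. It need not be symmetric. We write $\mathcal W^D(\alpha,\beta)$ for the least expected value of a cost $D$ over couplings of $\alpha$ and $\beta$, and $\mathrm{TV}$ for total variation distance.

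**Definition 2.1 (CURC [3]).** Let $\mathfrak m$ be the stationary distribution, or Perron measure, of $\omega$. Put
$$\omega^*(x,y)=\frac{\mathfrak m(y)}{\mathfrak m(x)}\,\omega(y,x),\qquad \mu_x(y)=\mu(x,y)=\tfrac12\big(\omega(x,y)+\omega^*(x,y)\big).$$
Let $d$ be the shortest-path distance with arc lengths $1/\omega(x,y)$. For $x\ne y$,
$$\kappa(x,y)=1-\frac{\mathcal W^d(\mu_x,\mu_y)}{d(x,y)}.$$
The *CURC distribution* and the *minimum CURC* are
$$H(\omega)=\frac1{n(n-1)}\sum_{x\ne y}\delta_{\kappa(x,y)},\qquad \kappa_{\min}(\omega)=\min_{x\ne y}\kappa(x,y).$$

**Definition 2.2 (Diffuse attention).** The matrix $\omega$ is *$M$-diffuse* if $1/(Mn)\le\omega(x,y)\le M/n$ for all $x\neq y$.

Softmax attention with logits in $[-B,B]$ is $2e^{2B}$-diffuse, whatever features or positional encodings produce the logits.

**Definition 2.3 (Propagation norm).** For a matrix $E$, let $\|E\|$ be the largest absolute row sum or absolute column sum.

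This norm dominates every $\ell_p\to\ell_p$ operator norm. If $\|\omega'-\omega\|\le\varepsilon$, then on inputs of size at most one, each aggregated message changes by at most $\varepsilon$. The same holds for gradients sent backwards through the transpose.

## 3 Flexibility of the CURC Distribution

Throughout, $r_n=\sqrt{\log n/n}$, and convergence of distributions is weak convergence.

### 3.1 The Sharp Threshold

**Theorem 3.1 (Flexibility).** *Fix $M$, and let $\omega_n$ be $M$-diffuse attention matrices on $n$ vertices. Suppose $\varepsilon_n/r_n\to\infty$. For every probability measure $\nu$ on $(-\infty,1]$, there are attention matrices $\omega_n'$ with*
$$\|\omega'_n-\omega_n\|\le\varepsilon_n\qquad\text{and}\qquad H(\omega_n')\to\nu .$$

**Theorem 3.2 (Rigidity below the threshold).** *There are absolute constants $C,\varepsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\log n/n\le\varepsilon\le\varepsilon_0$. Let $\omega'$ be an attention matrix within $\varepsilon$ of uniform attention. Then, for every $x$, all but at most $2\sqrt n$ vertices $y$ satisfy*
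$$\kappa'(x,y)\ge1-C(\varepsilon/r_n)^2 .$$

The proofs are in Appendix A. If $\varepsilon_n/r_n$ is bounded along a subsequence, Theorem 3.2 prevents uniform attention from acquiring a sufficiently negative distribution. Hence the hypothesis on $\varepsilon_n$ in Theorem 3.1 is **necessary and sufficient** for its conclusion to hold for all diffuse sequences.

Applying Theorem 3.1 at each checkpoint of a training run gives the following.

**Corollary 3.3 (Prescribed flow).** *Let $\omega_n^1,\dots,\omega_n^J$ be $M$-diffuse, and let $\nu^1,\dots,\nu^J$ be probability measures on $(-\infty,1]$. If $\varepsilon_n/r_n\to\infty$, then perturbations of norm at most $\varepsilon_n$ make the CURC distribution at each checkpoint $j$ converge to $\nu^j$.*

### 3.2 Construction of the Perturbation

The construction has two steps.

**Tilting.** We label the vertices at random and change each logit by $O(\tau)$, according to the labels of its endpoints. Each common label then has a slight preference for its own rare partner label.

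**Installing a distance.** Within each label class, we raise the weights on a binary tree to $\eta$, and we join the roots by arcs of chosen weights. This costs $O(\eta)$ in norm and replaces $d$ by a prescribed distance between labels.

Common labels are placed at distance of order $\tau n$, and rare labels at distance of order $n$. The tilt therefore creates a transport cost comparable to the typical distance, with a ratio that we control. The error is $O(\eta n+\eta^{-1}\log n)$, which is smallest at $\eta=r_n$.

## 4 The Constraint on Minimum CURC

We now prescribe the minimum and the distribution together. This requires a limit for the layer itself.

### 4.1 The Coupling Gap

Let $Z$ be a compact metric space of features, $p$ a probability measure with support $Z$, and $\phi:Z\times Z\to\mathbb R$ a continuous logit function. For each $n$, take features $z_1,\dots,z_n\in Z$ whose empirical measure converges to $p$. Define
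$$\omega_n(x,y)=\frac{e^{\phi(z_x,z_y)}}{\sum_{y'\ne x}e^{\phi(z_x,z_{y'})}}\qquad(x\ne y).\tag{1}$$
This covers dot-product attention with bounded queries and keys in any fixed dimension.

Let $a(z,z')=e^{\phi(z,z')}/\int e^{\phi(z,\cdot)}\,dp$. By Doeblin's theorem, $a$ has a unique stationary density $\pi$ with respect to $p$, which is continuous and positive. The limiting mean transition kernel is
$$P_z(dz')=b(z,z')\,p(dz'),\qquad b(z,z')=\tfrac12\Big(a(z,z')+\frac{\pi(z')}{\pi(z)}\,a(z',z)\Big).$$

For a continuous pseudometric $D$ on $Z$, put
$$\mathcal KD(z,z')=\mathcal W^D(P_z,P_{z'}),\qquad \rho(z,z')=\mathrm{TV}(P_z,P_{z'}).$$
Then $\mathcal KD$ is a pseudometric. It satisfies $\mathcal KD\le\|D\|_\infty\,\rho$, so it is continuous.

**Definition 4.1 (Coupling gap).** With $c_j=\|\mathcal K^{j-1}\rho\|_\infty$, the *coupling gap* is
$$\gamma=1-\lim_{j\to\infty}c_j^{1/j}.$$

Since $\|\mathcal K^jD\|_\infty\le c_j\|D\|_\infty$, the sequence $c_j$ is submultiplicative and the limit exists. Positivity of $b$ gives $c_1<1$, so $\gamma>0$. One can read $c_j$ as the worst-case probability that the best step-by-step coupling of two walkers fails to merge them within $j$ steps.

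### 4.2 The Attainable Statistics

**Theorem 4.2 (Complete characterization).** *Let $\omega_n$ be given by (1). Let $K\in[-\infty,1]$ and let $\nu$ be a probability measure on $\mathbb R$. There exist attention matrices $\omega_n'$ with*
$$\|\omega_n'-\omega_n\|\to0,\qquad\kappa_{\min}(\omega'_n)\to K,\qquad H(\omega'_n)\to\nu$$
*if and only if $K\le\gamma$ and $\nu$ is concentrated on $[K,1]$.*

Necessity comes from a stability theorem. For a finite Markov matrix $R$ with rows $R_x$, define the *optimal curvature* by
$$\kappa^\star(R)=\sup_G\ \min_{x\ne y}\Big(1-\frac{\mathcal W^G(R_x,R_y)}{G(x,y)}\Big),$$
where $G$ runs over distance functions. Restricting to symmetric $G$, as in [6], gives the same value (Remark B.3).

**Theorem 4.3 (Stability of optimal curvature).** *Let $R_n$ be Markov matrices on $\mathcal V$ with*
$$\max_x\sum_y\Big|R_n(x,y)-\frac{b(z_x,z_y)}n\Big|\to0.$$
*Then $\kappa^\star(R_n)\to\gamma$.*

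Both proofs are in Appendix B. The difficulty in Theorem 4.3 is that the competing distances can involve an unbounded number of length scales. A single normalization may lose all but one of them in the limit.

### 4.3 Consequences for Bottleneck Analysis

**Uniform attention** has $\gamma=1$. Vanishing perturbations of it realize every pair $(K,\nu)$ with $\nu$ concentrated on $[K,1]$, although the layer still averages its input in one step. Negative curvature on almost all pairs therefore does not imply reduced over-smoothing.

**Two equal communities** that exchange a fraction $\beta\in(0,\frac12]$ of their attention have $c_j=(1-2\beta)^j$, so $\gamma=2\beta$. Their CURC distribution can be made to converge to $\delta_1$, as for uniform attention. Their limiting minimum cannot exceed $2\beta$. The bottleneck can thus be hidden from the distribution, but not from the minimum.

**Every layer** of the form (1) can be made positively curved on all pairs by a vanishing perturbation, because $\gamma>0$.

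## 5 Conclusion and Future Work

Up to vanishing changes in a layer of the form (1), the CURC distribution and minimum retain one number, the coupling gap. The distribution alone retains nothing, even for general diffuse attention. The optimal curvature $\kappa^\star(\mu)$ recovers the gap and is stable, which makes it a candidate for monitoring training.

These results are asymptotic and give no numerical conclusion for small molecular graphs. They do not show that the flows observed in [3] are spurious. They show that curvature statistics alone cannot certify a change in propagation.

Our perturbations are additive logit biases, and we do not claim that the original architecture produces them. Some form of large entrywise change is unavoidable. Indeed, if every logit of an $M$-diffuse matrix moves by at most $\varepsilon$, all distances stay of order $n$ and change by a factor $1+O(\varepsilon)$. Lemma A.1 then gives $\kappa'-\kappa=O(\varepsilon)$. It remains open which statistics are attainable within a fixed architecture, or near sparse attention.

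## Appendix A. Detailed Proofs for the CURC Distribution

We take $n$ large. A prime, tilde or bar on $\omega$ carries over to $\mathfrak m,\mu,d,\kappa$. The image of a measure $\alpha$ under a map $s$ is $s_*\alpha$. Implicit constants may depend on $M$ and on the fixed finite data of each lemma, but not on $n,\eta,\tau,\xi$.

We use four standard facts about nonnegative costs on finite sets that vanish on the diagonal and satisfy the triangle inequality.

* **(T1)** $|\mathcal W^{D}(\alpha,\beta)-\mathcal W^{D'}(\alpha',\beta')|\le\|D-D'\|_\infty+\|D\|_\infty(\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1)$.
* **(T2)** Some optimal coupling leaves the common mass in place. Hence $\mathcal W^{1_{\ne}+D}=\mathrm{TV}+\mathcal W^D$, where $1_{\ne}$ is the discrete metric.
* **(T3)** For product measures and a sum of costs on the two factors, the transport costs add.
* **(T4)** The transport cost for $D(s_x,s_y)$ between $\alpha$ and $\beta$ equals $\mathcal W^D(s_*\alpha,s_*\beta)$.

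### A.1 Stability of the Mean Transition Kernel

**Lemma A.1.** *Let $\omega$ be $M$-diffuse.*

1. *$1/(Mn+1)\le\mathfrak m(x)\le M/n$ for all $x$.*
2. *Every probability vector $v$ satisfies $\|v-\mathfrak m\|_\infty\le(2M^2+1)\|v\omega-v\|_\infty$.*
3. *If $\omega'$ is an attention matrix and $\|\omega'-\omega\|\le\varepsilon$, with $\varepsilon$ small in terms of $M$, then $\max_x\|\mu'_x-\mu_x\|_1=O(\varepsilon)$ and $\max d'\le4Mn$.*

*Proof.* Stationarity gives $(1-\mathfrak m(x))/(Mn)\le\mathfrak m(x)\le M/n$, which proves part 1.

For part 2, put $w=v-\mathfrak m$ and $\delta=\|v\omega-v\|_\infty$, so that $w=w\omega+(v-v\omega)$. Any two rows of $\omega$ share mass at least $(n-2)/(Mn)\ge1/(2M)$. Since $w$ has sum zero, $\|w\omega\|_1\le(1-\frac1{2M})\|w\|_1$. Thus $\|w\|_1\le2Mn\delta$, and
$$\|w\|_\infty\le\tfrac Mn\|w\|_1+\delta\le(2M^2+1)\delta .$$

For part 3, the bound on column sums gives
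$$\|\mathfrak m'\omega-\mathfrak m'\|_\infty=\|\mathfrak m'(\omega-\omega')\|_\infty\le\varepsilon\|\mathfrak m'\|_\infty .$$
Parts 1 and 2 then yield $\mathfrak m'=\mathfrak m(1+O(\varepsilon))$ entrywise. The columns of $\omega$ have sums at most $M$, so the rows of $\omega'^*$ and $\omega^*$ differ by $O(\varepsilon)$ in $\ell_1$. This proves the bound on $\mu'$.

Finally, each row and column of $\omega'$ has at most $2Mn\varepsilon$ off-diagonal entries below $1/(2Mn)$. When $4Mn\varepsilon<n-2$, any two vertices are therefore joined by a path of two arcs, each of length at most $2Mn$. ∎

### A.2 Installing a Distance

**Lemma A.2.** *Fix a finite set $S$ with $|S|\ge2$. Let $\omega$ be $M$-diffuse, let $s:\mathcal V\to S$, and let $\eta>0$ be sufficiently small. Let $D$ be a distance function on $S$ with $1/\eta\le D\le n/M$ off the diagonal. Then there is an attention matrix $\omega'$ with $\|\omega'-\omega\|=O(\eta)$ and $d'\ge1/\eta$ off the diagonal, such that for all $x,y$,*
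$$|d'(x,y)-D(s_x,s_y)|+|\mathcal W^{d'}(\mu'_x,\mu'_y)-\mathcal W^D(s_*\mu_x,s_*\mu_y)|=O(\eta n+\eta^{-1}\log n).$$

*Proof.* Span each nonempty fibre of $s$ by a rooted binary tree of depth at most $\log_2n$. Give both orientations of every tree edge the weight $\eta$. For distinct roots $x,y$, give the arc $(x,y)$ the weight $1/D(s_x,s_y)$.

No weight has decreased, and all weights are at most $\eta$. At most $|S|+2$ entries have changed in each row or column, so the row sums lie in $[1,1+O(\eta)]$. Normalize the rows to obtain $\omega'$. Then $\|\omega'-\omega\|=O(\eta)$ and $d'\ge1/\eta$ off the diagonal.

Every arc $(x,y)$ between different fibres has length at least $D(s_x,s_y)$. This holds by construction for arcs between roots, and the other such arcs have length at least $n/M$. The triangle inequality gives $d'(x,y)\ge D(s_x,s_y)$. Travelling through the roots gives
$$d'(x,y)\le(1+O(\eta))\big(D(s_x,s_y)+2\eta^{-1}\log_2n\big).$$
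This proves the estimate on distances. The estimate on transport costs follows from Lemma A.1(3), (T1) and (T4). ∎

### A.3 The Label Chain

Fix $k\ge2$ and numbers $g_1,\dots,g_k\ge0$ with mean $\bar g$. Let $U$ consist of the *common* labels $1,\dots,k$ and the *rare* labels $1^*,\dots,k^*$, with probabilities
$$q(i)=\frac1{k+1},\qquad q(i^*)=\frac1{k(k+1)}.$$
Define a symmetric function $h$ on $U\times U$ by
$$h(i,j^*)=k(k+1)\,g_j\big(1_{i=j}-\tfrac1k\big),\qquad h(i,j)=-\tfrac{k+1}k(g_i+g_j-2\bar g),\qquad h(i^*,j^*)=0 .$$
Then $\sum_vh(u,v)q(v)=0$ for every $u$. For rare $u$ this is immediate. For $u=i$, the rare labels contribute $g_i-\bar g$ and the common labels contribute $\bar g-g_i$.

Take $0<\tau\le1$ with $\tau\|h\|_\infty\le\frac12$, and define probability measures
$$Q_u(v)=q(v)\big(1+\tau h(u,v)\big).$$
Put $\ell(v)=\tau$ for common $v$ and $\ell(v)=1$ for rare $v$. Then $L(u,v)=\ell(v)1_{u\ne v}$ is a distance function on $U$.

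**Lemma A.3.** *For distinct common labels $j,i$, and for arbitrary labels $u,v$,*
$$\mathcal W^L(Q_j,Q_i)=(g_i+O(\tau))\,L(j,i),\qquad \mathcal W^L(Q_u,Q_v)\le\big(\max_ig_i+O(\tau)\big)L(u,v).$$

*Proof.* The cost of a move depends only on its destination, so
$$\mathcal W^L(Q_u,Q_v)=\sum_w\ell(w)\big(Q_v(w)-Q_u(w)\big)_+ .$$
The common labels $w$ contribute $O(\tau^2)$. On rare labels,
$$Q_i(l^*)-Q_j(l^*)=\tau g_l(1_{i=l}-1_{j=l}),\qquad Q_i(l^*)-Q_{j^*}(l^*)=\tau g_l\big(1_{i=l}-\tfrac1k\big).$$
For $v=i$, the rare labels therefore contribute $\tau g_i$ when $u\ne i$ is common, and at most $\tau g_i$ when $u$ is rare. In both cases $L(u,v)=\tau$. For rare $v\ne u$, the transport cost is $O(\tau)$ and $L(u,v)=1$. ∎

Call a labelling $u:\mathcal V\to U$ *$\xi$-balanced* if every row of $\omega$ and of $\omega^*$ gives each label $v$ a mass within $\xi$ of $q(v)$.

**Lemma A.4 (Tilting).** *Let $\omega$ be $M$-diffuse and let $u$ be $\xi$-balanced, with $\xi\le1$. Let $\tilde\omega$ be the row normalization of $\omega(x,y)(1+\tau h(u_x,u_y))$. Then $\tilde\omega$ is $3M$-diffuse, $\|\tilde\omega-\omega\|=O(\tau)$, and*
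$$\tilde\mu(x,y)=\mu(x,y)\big(1+\tau h(u_x,u_y)\big)(1+O(\xi)).$$

*Proof.* The tilting factors and the row sums lie in $[\frac12,\frac32]$ and equal $1+O(\tau)$. This gives the first two claims.

Since $h(u,\cdot)$ has mean zero under $q$, the row sums also equal $1+O(\xi)$. Symmetry of $h$ and balance of $\omega^*$ give
$$(\mathfrak m\tilde\omega)(y)=\mathfrak m(y)\sum_x\omega^*(y,x)\big(1+\tau h(u_y,u_x)\big)(1+O(\xi))=\mathfrak m(y)(1+O(\xi)).$$
Lemma A.1, applied to $\tilde\omega$, yields $\tilde{\mathfrak m}=\mathfrak m(1+O(\xi))$. Hence $\omega$ and $\omega^*$ are tilted by the same factor, up to $1+O(\xi)$. ∎

### A.4 Proof of Theorem 3.1

By decreasing $\varepsilon_n$, we may assume that $\varepsilon_n\to0$. Fix $k$ and $g_1,\dots,g_k\ge0$. Put $\tau=\sqrt{\varepsilon_nr_n}$, so that $r_n\ll\tau\ll\varepsilon_n$.

Draw the labels independently from $q$. All entries of $\omega_n$ and $\omega_n^*$ are $O(1/n)$. By Hoeffding's inequality and a union bound, some labelling is $O(r_n)$-balanced and has label frequencies $q+O(r_n)$. For this labelling, Lemma A.4 gives
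$$u_*\tilde\mu_x=Q_{u_x}+O(r_n).$$

Apply Lemma A.2 to $\tilde\omega$ with $s=u$, $D=\frac n{3M}L$ and $\eta=r_n$. Its hypothesis holds because $n\tau r_n\to\infty$, and its error term is $O(nr_n)$. The resulting matrix satisfies $\|\omega'-\omega_n\|=O(\tau)\le\varepsilon_n$ for large $n$.

If $u_x=j$ and $u_y=i$ are distinct common labels, Lemma A.3 gives
$$1-\kappa'(x,y)=\frac{\tau g_i+O(\tau^2+r_n)}{\tau+O(r_n)}=g_i+o(1).$$
These pairs have limiting proportion $k(k-1)/(k+1)^2\ge1-3/k$, shared equally among the values of $i$. For large $n$, the distribution $H(\omega')$ is therefore within Lévy–Prokhorov distance $4/k$ of
$$\nu_k=\frac1k\sum_{i=1}^k\delta_{1-g_i}.$$
Choose such measures with $\nu_k\to\nu$, and let $k$ grow sufficiently slowly with $n$. For the finitely many remaining $n$, take $\omega'_n=\omega_n$. ∎

### A.5 Proof of Theorem 3.2

Uniform attention is $2$-diffuse, and its rows differ by $O(1/n)$ in $\ell_1$. Lemma A.1(3) therefore gives
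$$\mathcal W^{d'}(\mu'_x,\mu'_y)=O(\varepsilon n)\qquad\text{for all }x,y.\tag{2}$$

Call an arc *heavy* if $\omega'(x,y)>2/(n-1)$. Such an arc satisfies $\omega'(x,y)\le2\big(\omega'(x,y)-\frac1{n-1}\big)$, so the heavy arcs leaving $x$ have total weight at most $2\varepsilon$. Using $e^{-t}\le1/(et)$,
$$\sum_{y:\,(x,y)\text{ heavy}}e^{-2\varepsilon/\omega'(x,y)}\le\sum_{y:\,(x,y)\text{ heavy}}\frac{\omega'(x,y)}{2e\varepsilon}\le\frac1e .$$
Consequently, the sum of $e^{-2\varepsilon\cdot\text{length}}$ over all paths of heavy arcs starting at $x$ is at most $\sum_{j\ge0}e^{-j}<2$.

Put $\Lambda=\log n/(4\varepsilon)\le n/4$. A path of length at most $\Lambda$ uses only heavy arcs. Hence at most $2e^{2\varepsilon\Lambda}=2\sqrt n$ vertices $y$ have $d'(x,y)\le\Lambda$. For all other $y$, (2) gives $1-\kappa'(x,y)=O(\varepsilon^2n/\log n)$. ∎

## Appendix B. Detailed Proofs for Minimum CURC

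Write $\theta=1-\gamma$, and let $b_z$ be the vector $(b(z,z_y)/n)_{y\in\mathcal V}$. The matrices (1) are $M$-diffuse, with $M$ depending only on $\|\phi\|_\infty$. We repeatedly use the fact that weak convergence of measures is uniform on compact subsets of $C(Z)$.

### B.1 The Limit Kernel and a Contracted Metric

**Lemma B.1.** *The mean transition kernel of $\omega_n$ satisfies $\max_x\|\mu_x-b_{z_x}\|_1\to0$.*

*Proof.* Uniformly in $x\ne y$, we have $n\omega_n(x,y)=a(z_x,z_y)+o(1)$. The probability vector $v(x)\propto\pi(z_x)$ therefore satisfies $\|v\omega_n-v\|_\infty=o(1/n)$. Lemma A.1(2) gives $n\mathfrak m(x)=\pi(z_x)+o(1)$ uniformly. Substitute both estimates into Definition 2.1. ∎

**Lemma B.2.** *For every $\sigma>\theta$, there is a continuous pseudometric $\Delta$ on $Z$ with*
$$\rho+\mathcal K\Delta=\sigma\Delta .$$
*Moreover, let $\alpha,\alpha'$ be probability vectors within $\ell_1$-distance $\zeta$ of $b_z,b_{z'}$, and let $\hat\alpha,\hat\alpha'$ be their images in $Z$. Then, uniformly in $z,z'$,*
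$$\mathrm{TV}(\alpha,\alpha')+\mathcal W^\Delta(\hat\alpha,\hat\alpha')\le\sigma\Delta(z,z')+O(\zeta)+o(1).\tag{3}$$

*Proof.* Let $\Phi(D)=(\rho+\mathcal KD)/\sigma$. Since $\Phi$ is monotone, the pseudometrics $D_i=\Phi^i(0)$ increase with $i$.

If $D\le D'+C$ for a constant $C$, then $\mathcal KD\le\mathcal KD'+C$. Induction therefore gives
$$\Phi^j(D)\le\sigma^{-j}\mathcal K^jD+C_j,\qquad C_j=\sigma^{-1}+\dots+\sigma^{-j}.$$
Choose $j$ with $c_j<\sigma^j$. Then $\|D_{i+j}\|_\infty\le c_j\sigma^{-j}\|D_i\|_\infty+C_j$, so the $D_i$ are bounded by some constant $C$. It follows that $D_i\le(1+C)\rho/\sigma$, so they are equicontinuous. They converge uniformly to a fixed point $\Delta$ of $\Phi$.

For (3), the functions $|b(z,\cdot)-b(z',\cdot)|$ form a compact family. Hence
$$\mathrm{TV}(\alpha,\alpha')=\rho(z,z')+O(\zeta)+o(1).$$
The products $f\,b(z,\cdot)$, where $f$ is $1$-Lipschitz for $\Delta$ and vanishes at a fixed point, also form a compact family. Kantorovich–Rubinstein duality gives
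$$\mathcal W^\Delta(\hat\alpha,\hat\alpha')=\mathcal K\Delta(z,z')+O(\zeta)+o(1).$$
Adding the two estimates proves (3). ∎

**Remark B.3 (Finite chains).** Definition 4.1 and the construction of $\Delta$ apply to any finite chain. By (T2), the symmetric metric $G=1_{\ne}+\Delta$ then satisfies $\mathcal KG\le\sigma G$. Conversely, this inequality for any distance function $G$ implies $\theta\le\sigma$, since $\rho$ is at most a multiple of $G$. Thus the coupling gap of a finite chain equals its optimal curvature, with or without symmetry.

### B.2 Proof of Theorem 4.3

**Lower bound.** Fix $\sigma>\theta$ and put $G(x,y)=1_{x\ne y}+\Delta(z_x,z_y)$. By (T2) and (3), for all $x\ne y$ and large $n$,
$$\mathcal W^G\big(R_n(x,\cdot),R_n(y,\cdot)\big)\le\sigma\Delta(z_x,z_y)+o(1)\le\sigma G(x,y).$$
Hence $\liminf\kappa^\star(R_n)\ge\gamma$.

**Upper bound.** Suppose that $\limsup\kappa^\star(R_n)>\gamma$. Then there are $\sigma_0\in(0,\theta)$ and, along a subsequence, distance functions $G_n$ with
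$$\mathcal W^{G_n}\big(R_n(x,\cdot),R_n(y,\cdot)\big)\le\sigma_0G_n(x,y).$$
Let $\mathrm{Lip}_n(t)$ be the set of $f:\mathcal V\to\mathbb R$ with $|f(x)-f(y)|\le tG_n(x,y)$ for all $x,y$. Integrating against an optimal coupling shows that
$$R_n\,\mathrm{Lip}_n(t)\subset\sigma_0\,\mathrm{Lip}_n(t).\tag{4}$$

*Step 1: a limit space.* Fix a free ultrafilter on the subsequence. Let $X$ be the space of uniformly bounded sequences $(f_n)$, with $f_n\in\mathbb R^n$. Equip it with $\|f\|=\lim\|f_n\|_\infty$, the limit being along the ultrafilter, and identify sequences at distance zero. Pointwise maxima and constants are well defined in $X$. Let $\mathcal B$ be its closed unit ball.

The map $f\mapsto(f(z_x))_x$ embeds $C(Z)$ isometrically in $X$, since $p$ has full support. The operator $(f_n)\mapsto(R_nf_n)$ fixes constants and extends the Markov operator $P$, so we denote it by $P$ as well.

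When $\|f_n\|_\infty\le1$, the functions $z\mapsto\sum_yb_z(y)f_n(y)$ lie in a fixed compact subset of $C(Z)$, by the Arzelà–Ascoli theorem. At the points $z_x$, they agree with $R_nf_n$ up to $o(1)$. Hence the closure $\mathcal C$ of $P\mathcal B$ is a compact subset of $C(Z)$.

*Step 2: invariant sets.* Call a nonempty set $\mathcal U\subset X$ a *Lipschitz set* if it is convex, symmetric about zero, and closed under maxima and under addition of constants. It is *thick* if it contains a neighbourhood of zero. It has *rate* $\sigma$ if $P\mathcal U\subset\sigma\mathcal U$, and it then has every larger rate too.

Positive multiples and finite intersections of Lipschitz sets are Lipschitz sets. So is $\mathcal U+\beta\mathcal B$ for $\beta>0$, because
$$\|f\vee f'-l\vee l'\|\le\max(\|f-l\|,\|f'-l'\|).$$

Let $\mathcal F$ be the family of thick Lipschitz sets with some rate below $\theta$. It contains $X$ and is closed under positive scaling and finite intersection. Put $\mathcal E=\bigcap_{\mathcal U\in\mathcal F}\mathcal U$. Scaling gives
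$$\mathcal E\subset s\,\mathcal U\qquad\text{for all }\mathcal U\in\mathcal F,\ s>0.\tag{5}$$
Thickness gives $\overline{\mathcal U}\subset2\mathcal U$, so $\mathcal E$ is also the intersection of the closures $\overline{\mathcal U}$.

Put $\delta=\sigma_0/2$. Cover the compact set $\mathcal E\cap\mathcal C$ by open $\delta$-balls centred at points $f^1,\dots,f^N$ of that set. The compact sets $\overline{\mathcal U}\cap\mathcal C$ are directed downwards and have intersection $\mathcal E\cap\mathcal C$. Hence some $\mathcal U_0\in\mathcal F$ satisfies
$$\mathcal U_0\cap\mathcal C\subset\{f^1,\dots,f^N\}+\delta\mathcal B.\tag{6}$$
Let $\sigma\in[\sigma_0,\theta)$ be a rate for $\mathcal U_0$.

*Step 3: every $f^i$ is constant.* Suppose not. Fix $0<\beta<\theta-\sigma$ and put $\mathcal U=\frac\beta2\,\mathcal U_0$. Choose $\delta'\in(0,\delta]$ so small that $2\delta'\mathcal B\subset\mathcal U$ and some $f^i$ is at distance greater than $\delta'$ from the constants.

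Let $t_n$ be the least $t\ge0$ such that each vector $(f^i(z_x))_x$ is within $\delta'$ of $\mathrm{Lip}_n(t)$ in the supremum norm. Then $0<t_n<\infty$ for large $n$. Let $\mathcal L\subset X$ consist of the elements represented by sequences with $f_n\in\mathrm{Lip}_n(t_n)$. By (4), this is a Lipschitz set of rate $\sigma_0$. Hence $\mathcal N=\mathcal L\cap\mathcal U$ is a Lipschitz set of rate $\sigma$.

Each $f^i$ is within $\delta'$ of some $l^i\in\mathcal L$. By (5) and the choice of $\delta'$, we have $l^i\in\frac12\mathcal U+\frac12\mathcal U=\mathcal U$. Thus $l^i\in\mathcal N$, and (6) gives
$$\mathcal U_0\cap\mathcal C\subset\mathcal N+\sigma_0\mathcal B.\tag{7}$$

Now consider the thick Lipschitz set
$$\mathcal U'=(\mathcal N+\beta\mathcal B)\cap\mathcal U .$$
Write $f\in\mathcal U'$ as $l+\beta e$, with $l\in\mathcal N$ and $e\in\mathcal B$. Then $\beta e=f-l\in2\mathcal U=\beta\,\mathcal U_0$. So $e\in\mathcal U_0$, and $Pe\in\mathcal U_0\cap\mathcal C$. By (7),
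$$Pf\in\sigma\mathcal N+\beta\mathcal N+\beta\sigma_0\mathcal B\subset(\sigma+\beta)(\mathcal N+\beta\mathcal B).$$
Also $Pf\in\sigma\mathcal U$. Therefore $\mathcal U'$ has rate $\sigma+\beta<\theta$, and $\mathcal U'\in\mathcal F$.

By (5), each $f^i$ lies in $s\mathcal L+s\beta\mathcal B$ for every $s>0$. Take $s<1$ with $s\beta<\delta'$. For all $n$ in some set of the ultrafilter, every vector $(f^i(z_x))_x$ is then within $\delta'$ of $\mathrm{Lip}_n(st_n)$. This contradicts the minimality of $t_n$.

*Step 4: a bounded contracted metric.* By Step 3, (6) becomes $\mathcal U_0\cap\mathcal C\subset\mathbb R+\delta\mathcal B$. Put
$$\mathcal U_1=\mathcal U_0\cap(\mathbb R+\mathcal B)\cap C(Z).$$
An element $f\in\mathcal U_1$ is a constant plus some $e\in\mathcal U_0\cap\mathcal B$. Hence $Pf\in\mathbb R+\delta\mathcal B$. Since $\delta\le\sigma$, the Lipschitz set $\mathcal U_1$ has rate $\sigma$.

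Define $G(z,z')=\sup_{f\in\mathcal U_1}|f(z)-f(z')|$. Then $G\le2$. Since $\mathcal U_0$ is thick, there is $c>0$ with $G\ge c$ off the diagonal. In particular, $\rho\le G/c$.

We use Stone's lattice theorem [9]: if a subset of $C(Z)$ is closed under maxima and minima, its closure contains every continuous function that it approximates at each pair of points. By convexity, symmetry and addition of constants, $\mathcal U_1$ approximates in this sense every continuous $f$ with $|f(z)-f(z')|\le G(z,z')$. Such an $f$ therefore lies in $\overline{\mathcal U_1}$ and satisfies $|Pf(z)-Pf(z')|\le\sigma G(z,z')$.

By duality, $D\le tG$ implies $\mathcal KD\le\sigma tG$ for every continuous pseudometric $D$ and every $t>0$. Iterating from $\rho$ gives $c_j\le2\sigma^{j-1}/c$. Hence $\theta\le\sigma$, a contradiction. ∎

### B.3 Proof of Theorem 4.2

**Necessity.** By Lemmas A.1(3) and B.1, the mean transition kernels $\mu'_n$ of $\omega'_n$ satisfy the hypothesis of Theorem 4.3. Thus
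$$\kappa_{\min}(\omega_n')\le\kappa^\star(\mu_n')\to\gamma .$$
Each $H(\omega'_n)$ is concentrated on $[\kappa_{\min}(\omega_n'),1]$, which gives the condition on $\nu$.

**Sufficiency.** Every pair $(K,\nu)$ satisfying the conditions is a limit, as $k\to\infty$, of pairs
$$\Big(1-\sigma,\ \frac1k\sum_{i=1}^k\delta_{1-g_i}\Big),\qquad g_i\ge0,\quad\sigma=\max_ig_i>\theta .$$
Indeed, one atom can approximate $K$ from below, or tend to $-\infty$, while the others approximate $\nu$. Fix such data and a small $\tau>0$. Take $\Delta$ from Lemma B.2, and $U,q,h,Q,L$ from Appendix A.3.

*Step 1: rounding.* Choose a finite net $T\subset Z$, and let $t_x\in T$ be a point nearest to $z_x$. Define $\bar\omega_n$ by (1) with the features $t_x$. As the mesh tends to zero, so do $\|\bar\omega_n-\omega_n\|$ and $\max_x\Delta(z_x,t_x)$, uniformly in $n$.

By Lemmas A.1(3) and B.1 and the continuity of $b$, the row $\bar\mu_x$ is within $\zeta+o(1)$ of $b_{t_x}$, where $\zeta\to0$ with the mesh. Passing to images under $t$ does not increase $\mathrm{TV}$, and it changes $\mathcal W^\Delta$ by at most $2\max_x\Delta(z_x,t_x)$.

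Put $G=1_{\ne}+\Delta$ on $T$. By (3) and (T2), we can fix a net such that, for large $n$, we have $\|\bar\omega_n-\omega_n\|\le\tau$ and
$$\mathcal W^G(t_*\bar\mu_x,t_*\bar\mu_y)\le\sigma\,G(t_x,t_y)\tag{8}$$
whenever $t_x\ne t_y$. If $t_x=t_y$, swapping $x$ and $y$ preserves both $\bar\omega_n$ and $t$. The two image measures then coincide, so (8) holds for all pairs.

*Step 2: tilting.* In each fibre $F$ of $t$, give the label $v$ to $q(v)|F|+O(1)$ vertices. Apart from its diagonal entry, each row of $\bar\omega_n$ or $\bar\omega_n^*$ is constant on each fibre. The labelling is therefore $O(1/n)$-balanced. With $s_x=(t_x,u_x)$, Lemma A.4 gives
$$s_*\tilde\mu_x=t_*\bar\mu_x\otimes Q_{u_x}+O(1/n).\tag{9}$$

*Step 3: installing the distance.* Put $\lambda=\tau^2/(1+\|\Delta\|_\infty)$, so that $\lambda G\le\tau^2$. Apply Lemma A.2 to $\tilde\omega$ with $S=T\times U$, $\eta=n^{-2/3}$ and
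$$D\big((t,u),(t',u')\big)=\frac n{6M}\big(\lambda G(t,t')+L(u,u')\big).$$
The hypothesis holds for large $n$, and the error term is $O(n^{2/3}\log n)=o(n)$. The resulting matrix satisfies $\|\omega'-\omega_n\|=O(\tau)+o(1)$. Here and below, the constants in $O(\tau)$ do not depend on the net.

*Step 4: all pairs.* If $s_x\ne s_y$, then (9) and (T3) give, uniformly,
$$1-\kappa'(x,y)=\frac{\lambda\,\mathcal W^G(t_*\bar\mu_x,t_*\bar\mu_y)+\mathcal W^L(Q_{u_x},Q_{u_y})}{\lambda\,G(t_x,t_y)+L(u_x,u_y)}+o(1).$$
By (8) and Lemma A.3, this is at most $\sigma+O(\tau)+o(1)$. When $u_x=j$ and $u_y=i$ are distinct common labels, it equals $g_i+O(\tau)+o(1)$, because $\lambda G\le\tau^2$.

If $s_x=s_y$ and $x\ne y$, symmetry gives $\|\tilde\mu_x-\tilde\mu_y\|_1=O(1/n)$. Lemma A.1(3) then gives $\mathcal W^{d'}(\mu'_x,\mu'_y)=O(\eta n)$, while $d'(x,y)\ge1/\eta$. Hence $1-\kappa'(x,y)=O(n^{-1/3})$.

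It follows that $\kappa_{\min}(\omega')=1-\sigma+O(\tau)+o(1)$. As in Appendix A.4, the distribution $H(\omega')$ is within Lévy–Prokhorov distance $3/k+O(\tau)+o(1)$ of $\frac1k\sum_i\delta_{1-g_i}$. Let $n\to\infty$, then $\tau\to0$, then $k\to\infty$, and take a diagonal sequence. ∎

## Appendix C. Related Works

**Stability of curvature.** Continuity of CURC in the weights is proved in [3], and local Lipschitz dependence of Ollivier-type curvatures is studied in [10]. The effect of inserting or deleting edges is bounded in [11]. These results are consistent with ours, which concern uniformity as the number of vertices grows. To our knowledge, neither the threshold of Section 3 nor the attainable set of Theorem 4.2 had been determined.

**Changing curvature by reweighting.** Rewiring [2] and the extremal weighting problems of Xia [12] improve curvature by changing the walk. We instead hold the walk asymptotically fixed. The question is inspired by Lohkamp's h-principles [13], under which negatively Ricci curved metrics are $C^0$-dense in dimension at least three. We do not use his constructions. The path count in Appendix A.5 is the usual first-moment method of first-passage percolation.

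**Optimal curvature and couplings.** Salez [6] shows that optimal curvature equals the absolute spectral gap for monotone chains. In general, Markovian couplings need not attain the spectral rate [14], which is why Theorem 4.2 is stated in terms of the coupling gap. Völlering [7] constructs eigendistances of $\mathcal K$ and asks when they converge along converging chains. Theorem 4.3 treats the related question for the leading rate in discrete time, and makes no claim about the eigendistances themselves. Lemmens and Nussbaum [8] obtain continuity of cone spectral radii under additional hypotheses on the spectrum, the cone or an eigenvector. Our proof uses the lattice structure of Lipschitz functions, needs no such hypothesis, and allows the state space to vary.
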